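# Opening exactly $k$ facilities with the Jain-Vazirani algorithm is PLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archer, Rajagopalan & Shmoys showed that the primal-dual algorithm of Jain & Vazirani can be made to open exactly $k$ facilities, provided that it opens more than $k$ at some uniform facility cost. One perturbs the distances slightly, then chooses a suitable facility cost and a suitable maximal independent set. We prove that finding such a run is PLS-complete. Hardness holds for polynomially bounded integer distances, even if the solver may move every distance by 1. It holds even if the run need only open at most $k$ facilities and cost at most $n^\gamma$ times the optimum, where $n$ is the number of points and $\gamma>0$ is an absolute constant. We also show that, unless $P=NP$, no polynomial-time rule for choosing the independent set makes the algorithm continuous. This answers a question of Archer et al. in the negative.

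## 1 Introduction

In the $k$-median problem we are given facilities $\mathcal F$, clients $\mathcal C$, and distances $c_{ij}\ge0$ for $i\in\mathcal F$, $j\in\mathcal C$. The distances are *metric*, meaning that $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$. We must open at most $k$ facilities so as to minimize the sum of the distances from the clients to their nearest open facilities. We write $n=|\mathcal F|+|\mathcal C|$.

Jain & Vazirani [10] replace the bound $k$ by a price $z$ per facility. Their algorithm (JV) first grows a dual solution, and then opens a maximal independent set in a graph derived from it. A run that opens exactly $k$ facilities gives a 3-approximate $k$-median solution. Archer, Rajagopalan & Shmoys [2] proved that, after a small perturbation, choosing a *maximum* independent set makes JV *continuous*: as $z$ varies, the number of open facilities moves in steps of one. Hence the desired run exists. They asked for a polynomial-time rule with the same property.

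Continuity is only one way to look for this run. We ask how hard it is to find the run by any method, when the solver may choose the perturbation, the price, the tie-breaking and the independent set together. We show that this problem is complete for the class PLS of Johnson, Papadimitriou & Yannakakis [11]. So although existence follows from an intermediate value argument in one variable, the search is as hard as finding a local optimum of an arbitrary circuit. It is just as hard to find any run that is a feasible $n^\gamma$-approximation. Continuity itself is NP-hard to achieve, even for a rule that sees the whole instance and may jump by $n^\gamma$.

The closest earlier work, besides [2], is by Ahmadian, Norouzi-Fard, Svensson & Ward [1]. They observe that the JV dual is unstable under small changes of price. They replace the first phase by a procedure that transforms one dual solution into the next, and thereby meet the bound $k$ at a loss of $1+\epsilon$ in the guarantee. Cohen-Addad et al. [7] modify a greedy algorithm in a related spirit to obtain a $(2+\epsilon)$-approximation. The same factor was later reached by LP rounding [6], and recent preprints give $1.95$ [5] and $1+2/e+\epsilon$ [14]. None of these algorithms finds the run promised by [2], and we know of no earlier hardness result for that task. Our results show that, unless PLS is easy, an efficient algorithm cannot obtain a constant factor just by selecting a run of JV.

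Brauer [4] proved PLS-completeness for single-swap local search in facility location. In contrast, our problem has no neighborhood in its definition, and it remains hard when the distances are written in unary. Our main tool is that the first phase of JV can evaluate any circuit on a bit string encoded in the price. This is similar in spirit to results that embed hard computations in a classical algorithm, such as that of Disser & Skutella for the simplex method [9].

## 2 Searching for a run of Jain-Vazirani

Fix a price $z>0$, and write $x^+=\max(x,0)$. In phase I, every client $j$ raises a variable $v_j$ from zero at unit rate. The *payment* to facility $i$ is $\sum_j(v_j-c_{ij})^+$, and $i$ is *paid* when this equals $z$. Client $j$ stops as soon as $v_j\ge c_{ij}$ for some paid $i$.

In the final solution, $j$ *contributes* to $i$ if $v_j>c_{ij}$. A paid facility $i$ is a *witness* for $j$ if $c_{ij}\le v_j$ and every contributor $j'$ to $i$ has $v_{j'}\le v_j$.

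A *conflict graph* has as its vertices a set $S_0$ of paid facilities that contains a witness for every client. Two vertices are adjacent if some client contributes to both. The freedom in $S_0$ covers every way of breaking ties. We write $G(c,z)$ for the conflict graph on all paid facilities.

Phase II opens a maximal independent set $S$ of a conflict graph. We call $S$ an *outcome*, and regard $S_0$ as part of its description. The analysis of [10] shows that every outcome $S$ of a metric instance is a 3-approximate $|S|$-median solution.

An *$\epsilon$-perturbation* of $c$ is a matrix $c'$ with $|c'_{ij}-c_{ij}|\le\epsilon$ for all $i,j$. All inputs and outputs of algorithms are rational.

> **Exact-JV.** Given a metric instance $c$, an integer $k\ge1$, a tolerance $\epsilon>0$, and a price with an outcome of size more than $k$, find a metric $\epsilon$-perturbation $c'$, a price $z$, and an outcome of $(c',z)$ of size exactly $k$.

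The starting outcome only excludes trivial cases. If each client has a unique nearest facility, then at a tiny price JV opens precisely these facilities. That set is either a starting outcome or an optimal solution.

We now state our three main results. The hardness proofs are in Section 4.

**Theorem 1** *Exact-JV is PLS-complete. It is PLS-hard even when $\epsilon=1$ and the distances are integers bounded by a polynomial in $n$.*

**Theorem 2** *There is a constant $\gamma>0$ for which the following is PLS-hard on the hard instances of Theorem 1: find a 1-perturbation, a price, and an outcome that has at most $k$ facilities and whose cost in $c$ is at most $n^\gamma$ times the optimal $k$-median cost.*

An *event* is a facility becoming paid, or a growing $v_j$ reaching some $c_{ij}$. As in [2], an instance is *degenerate* if, at some price, three events coincide, or two events coincide at each of two different times. Say that a family of outcomes $S(z)$ *has jumps at most $\Delta$* if any two prices can be joined by a finite increasing sequence of prices along which $|S(z)|$ changes by at most $\Delta$ per step. A family that is continuous in the sense of [2] has jumps at most 1.

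**Theorem 3** *There is a constant $\gamma>0$ with the following property. Suppose that a deterministic polynomial-time algorithm maps each non-degenerate metric instance and price $z$ to an outcome $S(z)$, and that $S(z)$ has jumps at most $n^\gamma$ on every such instance. Then $P=NP$.*

**The dual as a function of the price.** The first lemma is the usual bottleneck characterization of max-min fair allocations [3], applied to phase I. The second uses Megiddo's parametric simulation [13].

**Lemma 1.** *The vector $v(z)$ computed by phase I is the only vector for which no payment exceeds $z$ and every client has a witness. It is continuous in $z$.*

*Proof:* Phase I clearly produces such a vector. Suppose that $v\ne v'$ both qualify. Among the clients on which they differ, take $j$ minimizing $\min(v_j,v'_j)$, say with $v_j<v'_j$. Let $i$ be a witness for $j$ under $v$. Each contributor $j'$ to $i$ under $v$ has $v_{j'}\le v_j$, so $v'_{j'}\ge v_{j'}$ by the choice of $j$. Client $j$ pays strictly more to $i$ under $v'$. Hence $v'$ overpays $i$, a contradiction.

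The two conditions are closed in $(z,v)$, and $v(z)$ is locally bounded, so uniqueness gives continuity. ∎

**Lemma 2.** *Given $c$ and $z$, we can compute in polynomial time a value $\bar z\in(z,\infty]$ such that, on $(z,\bar z)$, the vector $v$ is affine, the set of paid facilities is constant, and the signs of all $v_j-c_{ij}$ and $v_j-v_{j'}$ are constant. If $\bar z$ is finite, its length is polynomial in the length of $c$ alone.*

*Proof:* Run phase I with a symbolic price just above $z$, and then test the listed signs. Every test concerns an affine function of the price. A facility's payment time is obtained from earlier stopping times by additions and one division by an integer at most $|\mathcal C|$. These operations are nested at most $|\mathcal F|$ deep, so all coefficients have polynomial length, independently of $z$. Let $\bar z$ be the least root above $z$ of a nonzero tested function, or $\infty$ if there is none. ∎

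**Membership in PLS.** If a graph changes at one vertex, a maximal independent set can be repaired while losing at most one element. Ahmadian et al. [1] use this observation for their modified duals. We show that the intermediate graphs can be taken to be true conflict graphs of perturbed instances.

**Lemma 3.** *Given an independent set $S$ of $G(c,z)$ with $|S|>k$, we can find in polynomial time either a solution to Exact-JV or an independent set of $G(c,\bar z)$ of size more than $k$, with $\bar z<\infty$.*

*Proof:* Take $z'\in(z,\bar z)$, put $v=v(z)$ and $v'=v(z')$, and define
$$\hat c_{ij}=v'_j-\frac{z'}{z}(v_j-c_{ij}).$$
This is affine in $z'$ and tends to $c_{ij}$ as $z'\to z$. So we can choose $z'$ of polynomial length with all $|\hat c_{ij}-c_{ij}|\le\epsilon/3$. Number the facilities. Let $c^r$ agree with $c$ on the first $r$ facilities and with $\hat c$ on the rest.

Under $(\hat c,z',v')$, each facility has the same contributors as under $(c,z,v)$, and it is paid in one setting exactly when it is paid in the other.

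Let $i$ be a witness for $j$ under $(c,z',v')$. By Lemma 2 and continuity, $i$ is paid at $z$, we have $c_{ij}\le v_j$, and every contributor to $i$ at $z$ is also one at $z'$. Thus $i$ is a witness for $j$ under $(\hat c,z',v')$ too.

Add $2\epsilon/3$ to every entry of $c^r$ and of $v'$. This changes no payment and makes $c^r$ a metric $\epsilon$-perturbation. By Lemma 1, the shifted $v'$ is its phase I solution at price $z'$.

The graphs $G(c^r,z')$ therefore lead from $G(c,z)$ to $G(c,z')$, and step $r$ affects only facility $r$. Extend $S$ to a maximal independent set of the first graph. At step $r$, remove facility $r$ from $S$ and extend again. The size falls by at most one per step.

If the size ever equals $k$, we are done. Otherwise we end with an independent set of $G(c,z')$ of size more than $k$. Conflict graphs are complete at prices above $|\mathcal C|\max c_{ij}$, so $\bar z<\infty$. By continuity, the set is still paid and independent at $\bar z$. ∎

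Now take as feasible points the pairs $(z,S)$ of Lemma 3 with $z$ of suitably bounded length. Use $z$, scaled and rounded, as the objective, and Lemma 3 as the improvement step. Every local optimum yields a solution, so Exact-JV is in PLS.

## 3 Simulating circuits in phase I

A *walk* consists of a graph $H$, whose vertex set $V$ is partitioned into $q\ge2$ cliques called *slots*, and sets $U_0,\dots,U_T\subseteq V$ with $T=2^\ell-1$. Each $U_t$ meets every slot, and consecutive sets differ in at most one vertex. The sets are given by a Boolean circuit that computes $U_t$ from $t$. We show that JV can be made to follow any walk.

**Theorem 4** *From a walk we can construct in polynomial time an instance $c$, a tolerance $\epsilon$, and prices $z_1<z_2$, with all $c_{ij}/\epsilon$ integers bounded by a polynomial in $n$. The facility set is a disjoint union $V\cup K$. Call $K$ and the slots* blocks. *Every $\epsilon$-perturbation of $c$ is metric and satisfies (a)–(c), and $c$ satisfies (d).*

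*(a) For $z_1\le z\le z_2$, each conflict graph consists of some $H[U_t]$, a clique $K'\subseteq K$, and edges between the two. Each vertex of $K'$ has at most one neighbor in $V$, and some vertex of $K'$ has none. The index $t$ can be computed in polynomial time. For each $t$ there is a rational price in this range at which every conflict graph has this form with index $t$. For $t=T$, the price $z_2$ is one.*

*(b) For $z>z_2$, each outcome $S$ has at most one facility per block, and either $|S|=1$ or $S\cap V$ is an independent set of $H[U_T]$.*

*(c) Suppose that no vertex of $U_0$ has a neighbor in $H$ outside its slot. Then for $z<z_1$, each outcome misses at most one block.*

*(d) For some $\Phi>0$, a set of facilities that misses $r$ blocks costs at least $r\Phi$, and one that misses exactly two blocks costs less than $4\Phi$.*

**Noisy networks.** We first isolate the arithmetic that phase I will perform. A *network* has gates $1,\dots,N$. Each gate $g>1$ reads some earlier gates $h$, with integer thresholds $\theta_{gh}$. Write $x=y\pm\delta$ for $|x-y|\le\delta$. A *$\delta$-evaluation at $s\in\mathbb R$* is a vector of signals $\sigma$ with
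$$\sigma_1=-\min(s^+,2)\pm\delta,\qquad \sigma_g=\sum_h(\theta_{gh}-\sigma_h)^+\pm\delta\quad(g>1).$$

We need to read $\ell$ bits from $s$ although the noise is far larger than $2^{-\ell}$. For this we use the reflected Gray code. Its words for $0$ and $T$ are $00\cdots0$ and $10\cdots0$. Two words that differ in one position are consecutive if the suffix after that position is empty or of the form $10\cdots0$.

Given signals $\xi_1,\dots,\xi_\ell$, call $t$ *compatible* if $\xi_i\ge1/4$ wherever the word for $t$ has a 1, and $\xi_i\le3/4$ wherever it has a 0. Let $U^-$ and $U^+$ be the intersection and the union of the sets $U_t$ with $t$ compatible.

**Lemma 4.** *There are absolute constants $0<\delta\le1/200$ and $p\ge4$, with $p$ an integer, for which the following holds. From a walk we can build in polynomial time a network with $\sum_h(|\theta_{gh}|+3)\le p-2$ for every $g$. It has internal signals $\xi_1,\dots,\xi_\ell$, and distinct output gates $g(u)$, $u\in V$, which no gate reads. In every $\delta$-evaluation:*

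*(i) Either one index or two consecutive indices are compatible. Only $0$ is compatible if $s\le0$, and only $T$ if $s\ge1$.*

*(ii) The signal $\sigma_{g(u)}$ is always at least $-1/24$. It is at most $1/24$ for $u\in U^-$, and at least $23/24$ for $u\notin U^+$.*

*Proof:* Let $[x]=\min(x^+,1)$, and let $\neg y=(1-y)^+$, which takes one gate. We first build a gadget for $[m_0+\sum_h m_hy_h]$, with at most three inputs $y_h\in[0,1]$ and integers $|m_h|\le16$.

For $m_h>0$, take $m_h$ gates computing $\neg y_h$. For $m_h<0$, take $|m_h|$ gates computing $\neg\neg y_h$. A gate that reads all of these with threshold 1 computes $A+\sum_h m_hy_h$, where $A$ is the sum of $|m_h|$ over the inputs with $m_h<0$. Read this gate with threshold $1+A-m_0$, and negate the result.

The gadget has bounded size and its gates are Lipschitz. Under noise its output, being a negation, lies within $2\delta$ of $[0,1]$. So for a small enough constant $\delta$, every gadget in a circuit of gadgets satisfies its own equation up to $\pm1/24$. In the same way, reading gate 1 with threshold 0 and negating twice gives $\xi_1=[s]\pm1/24$.

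Use three gadgets to compute
$$\xi_{i+1}=\big[\,[8\xi_i-1]-[8\xi_i-6]\,\big]\pm1/8 .$$
If $\xi_i\in[1/4,3/4]$, then $\xi_{i+1}\ge7/8$. If $\xi_i\le1/8$ or $\xi_i\ge7/8$, then $\xi_{i+1}\le1/8$. So at most one $\xi_i$ lies in $[1/4,3/4]$, and any signals after it force the suffix $10\cdots0$. The same implications settle the cases $s\le0$ and $s\ge1$. This proves (i).

For (ii) we outvote an unreliable rounding, much as in the averaging argument of [8]. Round the vector $\xi$ in three ways, by applying $[16x-5]$, $[16x-7]$ or $[16x-9]$ to every coordinate. These maps are fractional on disjoint subintervals of $[1/4,3/4]$. Hence at least two of the three results lie within $1/24$, in every coordinate, of a compatible word.

Feed each result to its own copy of a NAND circuit that maps the word for $t$ to the indicator of $U_t$. Implement NAND by $[5-3y-3y']$, which preserves the accuracy $1/24$. Finally, let $g(u)$ be the last gate of a gadget for $[5-3y-3y'-3y'']$, applied to the three answers for $u$. If $u\in U^-$, two answers are at least $23/24$ and the expression is 0. If $u\notin U^+$, two answers are at most $1/24$ and the expression is 1. ∎

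**The instance.** Let $K$ consist of the $N$ gates and one more facility $o$, the *root*. Each block has $W$ *heavy* clients, where $W\ge6$ is the number of all the other, *light*, clients. Set
$$\Lambda=4p(N+1),\quad D=\Lambda+7,\quad L=4(q+1)D,\quad a_g=L+4pg,\quad \zeta=\frac1{20|V|}.$$
The table lists the clients. Every distance not listed equals $L+D$.

| Client | Distances |
|---|---|
| heavy client of $K$ | $D$ to $o$; $D+p/W$ to every gate |
| heavy client of a slot | $D+\Lambda$ to every vertex of the slot |
| the *clock* | $L$ to $o$ and to gates $2,\dots,N$; $L+2$ to all other facilities |
| one client for each gate $h$ | $a_h$ to $h$; $a_h+p-\theta_{gh}$ to each $g$ that reads $h$; $a_h+p-1$ to $u$ if $h=g(u)$ |
| one *edge client* for each edge $uu'$ between slots | $L+\Lambda-3$ to $u$ and $u'$; $L+\Lambda-3+\zeta$ to $o$ |
| one *closing client* for each $u\in V$ | $L+\Lambda+5$ to $u$; $L+\Lambda+11/2$ to $o$ |

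Let $1/\epsilon$ be the least multiple of $20W|V|$ for which $(2W+2p)\epsilon\le\delta$ and $\epsilon\le\zeta/4$. Parametrize the positive prices by
$$z(s)=W(L-D+s)+s^+,\qquad s>D-L,$$
and put $z_1=z(0)$ and $z_2=z(1)$.

The idea is as follows. The heavy clients pay nearly all of each facility's price. The clock passes $s$ to gate 1, and the gate clients then evaluate the network one after another. The outputs decide which vertices of $V$ the closing clients can afford to finish paying for.

**Proof of Theorem 4:** Distances from heavy clients to their own blocks lie in $[D,2D]$, and all others lie in $[L,L+D]$. If the three terms on the right of a metric inequality are of the first kind, so is the term on the left. Hence every such inequality has slack at least $D$, and every $\epsilon$-perturbation is metric.

For (d), take $\Phi=WL$. Each missed block costs at least $\Phi$. A set that misses exactly two blocks costs at most $3W(L+D)+2(q+1)WD<4\Phi$.

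Now fix an $\epsilon$-perturbation. For $s\le3$, the heavy clients of any block suffice by themselves to pay a facility in it, and so they have all stopped, by time
$$D+\Lambda+\epsilon+z/W=L+\Lambda+s+s^+/W+\epsilon\le L+\Lambda+4.\tag{1}$$

*Step 1: extreme prices.* If $s<-\Lambda-1$, then by (1) all heavy clients stop before any light client contributes. A witness for a heavy client then lies in that client's block and has no neighbor outside it. So every outcome meets every block.

Let $s\ge-\Lambda-1$. Until time $L+4$, only heavy clients and the clock contribute. From time $L-\Lambda-2$ until some client stops or time $L+4$ is reached, $o$ has strictly the largest payment.

If $s>3$, nothing is paid by time $L+5/2$. The clock then contributes to every facility, so every outcome is a single facility.

From now on assume $-\Lambda-1\le s\le3$. Then $o$ is paid first, at time $L+s\pm\epsilon$. It is the only witness for the heavy clients of $K$, so $o\in S_0$. These clients contribute to all of $K$, so $K'=K\cap S_0$ is a clique. The clock stops at time $L+s^+\pm\epsilon$. Edge clients and closing clients stop at the latest when they reach $o$.

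*Step 2: the gates.* Counting only heavy clients and the clock, the payment to a gate $g>1$ falls short of $z$ by $p\pm(2W+2)\epsilon$. The payment to gate 1 falls short by $p+\min(s^+,2)\pm(2W+3)\epsilon$.

Hence the client of gate $h$ stops by time $a_h+p+3$. This is before the next gate client starts to contribute, and before $L+\Lambda-4$. In particular, no client ever reaches an unlisted distance. The clients of the gates read by $g$ give it at most $\sum_h(|\theta_{gh}|+3+\epsilon)<p-1$. So $g$ remains unpaid until its own client contributes.

Define $\sigma_g$ so that this client, if uninterrupted, completes the payment of $g$ at time $a_g+p-\sigma_g$. The only possible interruption is that the client of an output gate $g(u)$ is stopped by $u$. No gate reads an output gate. So whenever $g$ reads $h$, the client of $h$ gives it $(\theta_{gh}-\sigma_h)^+\pm\epsilon$.

Equating each shortfall with the contributions that fill it shows that $\sigma$ satisfies the network equations up to $\pm(2W+2p)\epsilon$. Thus $\sigma$ is a $\delta$-evaluation at $s$.

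For $s\le1$ the clock contributes nothing to $V$. The only possible edges between $K$ and $V$ then join $g(u)$ to $u$.

*Step 3: the first paid vertex of a slot.* Let $\tau_B$ be the first time at which a vertex of slot $B$ is paid. All heavy clients of $B$ stop then, and they contribute to all of $B$. By (1), no closing client has yet contributed.

Suppose that $\tau_B>L+\Lambda-4$, so that no client of a gate $g(u)$ with $u\in B$ was interrupted. At time $\tau_B$, the payment to $u\in B$ has three parts.

- The client of $g(u)$ gives $(1-\sigma_{g(u)})^+\pm\epsilon$. By Lemma 4, this is always at most $1.05$. It is at least $0.95$ if $u\in U^-$, and at most $0.05$ if $u\notin U^+$.
- The edge clients give at most $|V|(\zeta+2\epsilon)\le0.1$.
- The heavy clients and the clock give an amount that varies over $B$ by at most $(2W+2)\epsilon\le0.05$.

By Lemma 4(i), $U^-$ is one of the sets $U_t$, so it meets $B$. The largest payment in $B$ equals $z$. Therefore, at time $\tau_B$,
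$$\text{each }u\in B\cap U^-\text{ lacks at most }\tfrac14,\qquad\text{each }u\in B\setminus U^+\text{ lacks at least }\tfrac34.\tag{2}$$

*Step 4: the range $0\le s\le3$.* Light clients other than closing clients give less than 3 to any vertex of $V$. So $\tau_B\ge D+\Lambda-\epsilon+(z-3)/W\ge L+\Lambda-1$ for every slot, and (2) applies. Each edge client stops on reaching $o$, and it contributes to its two endpoints and to nothing else.

After time $\tau_B$, only closing clients add to the payments in $B$. Each can give $1/2\pm2\epsilon$ before reaching $o$. By (2), every $u\in U^-$ is paid and is the only witness for its closing client, while no $u\notin U^+$ is ever paid. Thus $U^-\subseteq S_0\cap V\subseteq U^+$. So $S_0\cap V=U_t$ for a compatible $t$, which can be read from $v$ and $S_0$.

The conflict graph contains all edges of $H[U_t]$. For $s\le1$ it has no other edges inside $V$, and for $s\ge1$ we have $t=T$. Together with Step 1, this proves (b) and all of (a) except that every $t$ occurs.

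Let $Z_t$ be the set of $s\in[0,1]$ at which $t$ is compatible. The signals $\xi_i$ are continuous in $s$ by Lemma 1, so these sets are closed. They cover $[0,1]$, and only consecutive ones can meet. The point $0$ lies only in $Z_0$, and the point $1$ only in $Z_T$. Since $[0,1]$ is connected, each $Z_t$ has a point that lies in no other. Such points form a relatively open set, which contains a rational. This completes (a).

*Step 5: the range $-\Lambda-1\le s<0$.* Assume the hypothesis of (c). Here $U^+=U_0$. For a slot $B$, let $u\in S_0$ be a witness for one of its heavy clients. Then $u\in B$, and $u$ is paid at time $\tau_B$.

If $\tau_B\le L+\Lambda-4$, no edge client contributes to $u$. Otherwise (2) gives $u\in U_0$, so $u$ has no edge clients. In both cases, the only possible neighbor of $u$ outside $B$ is $g(u)$. An outcome that misses $B$ must therefore contain $g(u)$.

Since $K'$ is a clique, at most one slot is missed. The block $K$ is not missed, because $o$ has no neighbor outside it. With Step 1, this proves (c). ∎

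## 4 Hardness of exactness and of continuity

We now design walks in which a maximal independent set misses either at most one slot or many, unless it reveals something that is hard to find.

**From constraints to walks.** A *constraint system* has variables with domains of size at most 4, and a list of forbidden pairs of values for distinct variables. A *state* declares some variables to be *on*, and gives each of them a nonempty set of allowed values. A *solution* of the state assigns allowed values to these variables and avoids all forbidden pairs.

A *switch* turns one variable on or off. A *failure* of the switch is a solution of the smaller state that does not extend to the larger one. Switches without failures are analogous to adding and removing definitions in extended resolution (see [12]).

Fix $M\ge3$. Give each variable $X$ a total of $M$ slots. Slot $e$ contains a *blank* vertex and one *copy* $(X,\alpha,e)$ of each value $\alpha$. Besides the edges within slots, join two copies if they give different values to the same variable, or if they form a forbidden pair. This defines $H$.

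Represent a state by the allowed copies of the variables that are on, together with the blanks of the other variables. To turn $X$ on, first add its allowed copies one at a time, and then delete its blanks one at a time. To turn it off, reverse these steps. A sequence of switches thus becomes a walk. We repeat sets as needed, so that each switch takes $5M$ steps and the number of sets is a power of two.

**Lemma 5.** *(i) If $U_t$ represents a state, then an independent set of $H[U_t]$ that misses fewer than $M$ slots gives a solution of that state.*

*(ii) Let $U_t$ occur during a switch, and let $I$ be a maximal independent set of $H[U_t\setminus Z]$, where $|Z|\le1$. If $I$ misses more than one slot but fewer than $M$, then it gives a failure of the switch.*

*Proof:* For (i), every variable that is on has a copy in the set. By independence, all its copies in the set have the same value, and no forbidden pair occurs.

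For (ii), let $X$ be the switched variable. As in (i), $I$ gives a solution of the smaller state. Suppose that this solution extends by $X=\beta$. We show that $I$ meets every slot disjoint from $Z$, which is a contradiction.

If the blank of the slot is in $U_t$, this follows from maximality. Otherwise $U_t$ contains all allowed copies in the slot, say slot $e$ of the variable $Y$. If $I$ contains some $(Y,\alpha,e')$, then $(Y,\alpha,e)$ has no neighbor in $I$ outside its slot. If $I$ contains no copy for $Y$, then $Y=X$, and $(X,\beta,e)$ has no neighbor in $I$ outside its slot. In both cases maximality shows that $I$ meets the slot. ∎

In the situation of Theorem 4(a), an outcome $S$ contains exactly one vertex of $K'$. Let $Z$ be the set of its neighbors in $V$. Then $S\cap V$ is a maximal independent set of $H[U_t\setminus Z]$, so Lemma 5 applies.

**From moving sets to constraints.** Let $\Gamma(\lambda,x)$ be a Boolean circuit of fan-in at most two, with $x\in\{0,1\}^d$. Labels $\lambda_0,\dots,\lambda_R$ define sets $A_r=\{x:\Gamma(\lambda_r,x)=1\}$. Assume that $A_0=\{0,1\}^d$. Let $i_r\in\{1,\dots,d\}$ be congruent to $r$ modulo $d$. A *line in direction $i$* is a pair of points that differ only in coordinate $i$. A *break* is an index $r$ together with a line in direction $i_r$ that meets exactly one of $A_{r-1}$ and $A_r$.

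**Lemma 6.** *From $\Gamma$ we can build in polynomial time a constraint system, with Boolean variables $x_1,\dots,x_d$ among its variables, that has the following property. Each such label sequence gives a sequence of switches, starting with all variables off and arranged in $R$ rounds of equal polynomial length. Round $r$ is computable in polynomial time from $r$, $\lambda_{r-1}$ and $\lambda_r$. Every failure yields a break in polynomial time. The final state depends only on $i_R$ and $\lambda_R$, and its solutions have $x\in A_R$.*

*Proof:* A *module for direction $i$* encodes a circuit that reads a label and the variables $x_j$ with $j\ne i$. The circuit computes the two values $y_0,y_1$ of $\Gamma$ obtained by setting coordinate $i$ to 0 and to 1.

The module has a variable for each label bit and for each gate. The value of a gate variable is the tuple of its inputs. Forbidden pairs force each entry to agree with the output of the variable that feeds it. A last variable, the *test*, records $(y_0,y_1)$ in the same way. Its value $(0,0)$ is never allowed. For $b\in\{0,1\}$, we forbid $x_i=b$ together with $y_b=0$.

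To *load* a module with $\lambda$, turn on its variables in topological order, allowing each label variable only its value in $\lambda$. To *unload* it, reverse the order. Provided that the $x_j$ with $j\ne i$ are on, only the switch of the test can fail. If $x_i$ is on, a solution extends to the test exactly when $\Gamma(\lambda,x)=1$. If $x_i$ is off, it extends exactly when $\Gamma(\lambda,\cdot)$ equals 1 somewhere on the line specified by the other coordinates.

Use two modules per direction, an *old* one and a *new* one. Begin round 1 by turning on $x_1,\dots,x_d$, which cannot fail. Round $r$, with $i=i_r$, proceeds as follows, with idle steps to equalize the lengths.

1. Load the old module for $i$ with $\lambda_{r-1}$.
2. If $r>1$, unload the new module left by round $r-1$, which holds $\lambda_{r-1}$.
3. Turn off $x_i$.
4. Load the new module for $i$ with $\lambda_r$.
5. Unload the old module for $i$.
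6. Turn on $x_i$.

Steps 1 and 2 cannot fail, because the other loaded module enforces $x\in A_{r-1}$. In round 1 we use $A_0=\{0,1\}^d$ instead. Steps 3 and 6 cannot fail, because the only constraint on $x_i$ comes from a single test, which has some $y_b=1$. A failure in step 4 or 5 specifies a line that meets one of $A_{r-1},A_r$ and not the other.

In the final state, only $x$ and the new module for $i_R$ are on, and this module holds $\lambda_R$. ∎

**Proof of Theorems 1 and 2:** Membership in PLS was shown in Section 2. We reduce from FLIP, which is PLS-complete [11]: given a circuit $f:\{0,1\}^d\to\{0,\dots,P-1\}$, find a point at which no flip of a single bit increases $f$.

Let $i(x)$ be the first coordinate whose flip increases $f(x)$, or 1 if there is none. Put
$$\rho(x)=d\,f(x)+i(x),\qquad A_r=\{x:\rho(x)>r\}\quad(0\le r\le dP),$$
with label $\lambda_r=r$. These sets decrease from $\{0,1\}^d$ to $\emptyset$.

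The line of a break at $r$ contains a point $x$ with $\rho(x)=r$, and so $i(x)=i_r$. If $x$ were not locally optimal, the other point $x'$ of the line would have $\rho(x')\ge d(f(x)+1)+1>r$. The line would then meet $A_r$, which is impossible. So every break yields a local optimum.

Apply Lemma 6, and form the walk with $M$ equal to the larger of 16 and the size of $f$. The set $U_t$ is computable from $t$ in polynomial time, so Theorem 4 applies. Scale distances and prices by $1/\epsilon$, which makes the tolerance 1. There are $q+1$ blocks; set $k=q-1$. Since $U_0$ consists of blanks, part (c) applies. In particular, running JV at any price below $z_1$ supplies a starting outcome of size more than $k$.

We claim that any outcome $S$ with $|S|\le k$ that misses fewer than $M$ blocks yields a local optimum. Such an outcome misses at least two blocks, so (c) rules out $z<z_1$. The final state has no solution, so (b) and Lemma 5(i) rule out $z>z_2$. Hence (a) applies. Lemma 5(ii) gives a failure, and Lemma 6 gives a break. This proves the claim.

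An outcome of size exactly $k$ has $z\ge z_1$, and thus has at most one facility per block. It therefore misses exactly two blocks, and the claim proves Theorem 1.

By (d), the optimal $k$-median cost is less than $4\Phi$. An outcome with at most $k$ facilities and cost at most $M/4$ times the optimum therefore misses fewer than $M$ blocks. Since $n\le M^{O(1)}$, we have $M/4\ge\sqrt M\ge n^\gamma$ for an absolute constant $\gamma>0$. This proves Theorem 2. ∎

**Attaining non-degeneracy efficiently.** For Theorem 3 we use one result of [2], its Theorem 3: the degenerate instances have Lebesgue measure zero in $\mathbb R_+^{\mathcal F\times\mathcal C}$.

**Lemma 7.** *A non-degenerate 1-perturbation of an integer instance can be computed in polynomial time.*

*Proof:* Fix the results of all comparisons among event times in phase I. As in Lemma 2, these times are linear forms in $(c,z)$ with coefficients of polynomial length. Eliminate the single variable $z$. We find that the degenerate instances form a finite union of sets defined by linear equations and strict inequalities. Their coefficients are integers of absolute value at most $2^b$, where $b$ is a fixed polynomial in $n$.

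Each nonempty such set has measure zero, so its description includes a nontrivial equation. Add $\eta,\eta^2,\eta^3,\dots$ to the entries of $c$, where $\eta=2^{-b-2}$. Each nontrivial equation now asks that a nonzero integer polynomial in $\eta$ vanish. Its lowest nonzero term exceeds the sum of the others in absolute value, so it does not vanish. ∎

**Proof of Theorem 3:** Let $\varphi$ be a formula on $d$ variables. Use the labels $(w,r)$, for $w\in\{0,1\}^d$ and $0\le r<d$, and one further label $*$. Let $\Gamma(*,x)=\varphi(x)$. Let $\Gamma((w,r),x)=1$ exactly when $\varphi(x)=1$ or $x$ agrees with $w$ in its first $r$ coordinates.

If $w$ satisfies $\varphi$, the sequence $(w,0),\dots,(w,d-1),*$ has no break. Indeed, for every $r\le d$, the set $A_r$ is the union of $\varphi^{-1}(1)$ and the subcube that fixes $w_1,\dots,w_r$. A line in direction $r$ meets this subcube exactly when it meets the preceding one. Lemma 6 thus gives a sequence of switches without failures, from the empty state to a state $\Sigma$ that does not depend on $w$. Every solution of $\Sigma$ satisfies $\varphi$.

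Form a walk with one segment for each $w\in\{0,1\}^d$, all of the same length. If $\varphi(w)=0$, the segment stays at $\Sigma$. If $\varphi(w)=1$, it runs the sequence for $w$ backward to the empty state and then forward to $\Sigma$. Take $M$ to be the larger of 16 and the size of $\varphi$. The set $U_t$ is again computable in polynomial time. Apply Theorem 4, scale by $1/\epsilon$, and apply Lemma 7. The result is a non-degenerate metric instance, and $n^\gamma<M-1$ for an absolute constant $\gamma>0$.

Suppose that $\varphi$ is satisfiable. Then every $U_t$ occurs during a switch without failures. By Lemma 5(ii), every outcome at a price in $[z_1,z_2]$ has size at least $q$ or at most $q+1-M$.

The walk visits the empty state, whose graph has no edges. By Theorem 4(a), there is a rational price in $[z_1,z_2]$ at which every outcome has size at least $q$. A family with jumps at most $n^\gamma$ cannot cross the gap, so $|S(z_2)|\ge q$. At $z_2$ the walk is at $\Sigma$. By Lemma 5(i), $S(z_2)$ gives a satisfying assignment.

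One call to the algorithm at price $z_2$ therefore decides whether $\varphi$ is satisfiable. ∎

## 5 Final thoughts

The maximum independent set rule of [2] can be computed with an NP oracle, and Theorem 3 shows that no continuous rule is easier. The proof applies equally to a rule that picks its own 1-perturbation before seeing the price. Exact-JV, on the other hand, is a total search problem in PLS, so it cannot be NP-hard unless $NP=coNP$. In this sense, continuity demands more than the $k$-median application needs.

Our results concern runs of JV with phase I unchanged. They do not limit algorithms that alter this phase or combine several outcomes, such as those of [1, 10]. The tolerance in our hard instances is an inverse polynomial fraction of the distances. We do not know whether Exact-JV can be solved in polynomial time when every distance may change by a fixed factor $1+\epsilon$.
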